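# Hyperspectral Super-Resolution: The Asymptotic Minimum Error of the Gaussian Coupled CPD Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—The coupled canonical polyadic decomposition (CPD) identifies a super-resolution image from noiseless hyperspectral and multispectral images when its rank is small enough. Identifiability does not say how accurately the image can be estimated from noisy data, or how much accuracy is lost when the blur is unknown. We answer both questions for Gaussian factors, white Gaussian noise and separable spatial degradation. The rank is proportional to the side length of the image times the number of bands. The dimensions first grow proportionally, and the ratio of bands to side length then tends to zero. In this double limit, the minimum mean squared error is given by two explicit fixed-point equations, at every noise level and every rank ratio. The same error is attained without knowledge of the spatial degradation. The formula gives the exact rank above which tensor structure stops helping, and shows that partial recovery persists beyond exact recovery. The results are information-theoretic: the estimator we construct is not computationally efficient.**

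## I. Introduction

Hyperspectral super-resolution (HSR) estimates a super-resolution image (SRI) from a spatially coarse hyperspectral image (HSI) and a spectrally coarse multispectral image (MSI). Kanatsoulis, Fu, Sidiropoulos and Ma [1] modeled the SRI as a tensor of rank $F$ and the degradations as mode products. They proved almost sure identifiability for ranks up to about a quarter of the side length times the number of MSI bands. Under a stricter condition, they also proved it when the spatial degradation is unknown.

These theorems concern noiseless data, whereas fusion methods are judged by their reconstruction error in noise. Three questions therefore remain. What is the smallest possible error? What happens when the rank is too large for identifiability? How much does an unknown blur cost?

**Contributions:** We answer these questions for Gaussian factors, in the double limit described in Section II.

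- We determine the minimum mean squared error (MMSE) for any limiting singular value distributions of the degradation operators (Theorems 1 and 2).
- We show that a spatially blind estimator attains it (Theorem 2).
- We find the rank at which the MMSE becomes that of an unstructured image (Corollary 1). For ideal sensors, we also find the small-noise error in closed form (Corollary 2).

The rank here is quadratic in the side length. To our knowledge, no exact MMSE formula has previously been proved for a third-order CPD in such an overcomplete regime, even for a single fully observed tensor.

## II. Problem Statement and Background

The SRI $X$ has size $I\times J\times K$. The HSI has size $I_H\times J_H\times K$ and the MSI has size $I\times J\times K_M$, where $I_H\le I$, $J_H\le J$ and $K_M\le K$. We assume

$$X=F^{-1/2}[\![A,B,C]\!],\qquad Y_H=X\times_1P_1\times_2P_2+\sigma_HN_H,\qquad Y_M=X\times_3P_M+\sigma_MN_M. \tag{1}$$

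The entries of $A,B,C,N_H,N_M$ are independent standard Gaussians, and $\sigma_H,\sigma_M>0$ are fixed. Put $n=I$, $d=IJ$, $N=IJK$ and $P_H=P_2\otimes P_1$. The entries of $X$ have unit variance, so the *risk* $N^{-1}\mathbb E\|\hat X-X\|_F^2$ is the reciprocal of the reconstruction signal-to-noise ratio (SNR).

We let $n\to\infty$ with

$$\frac{F}{JK}\to\alpha_1,\qquad \frac{F}{IK}\to\alpha_2,\qquad \frac KI\to\kappa, \tag{2}$$

where all three limits are positive and finite. The operators are deterministic and have bounded spectral norms. The eigenvalue distributions of $P_1^TP_1$, $P_2^TP_2$ and $P_M^TP_M$ converge to laws with quantile functions $\mu,\nu,\pi$ on $[0,1]$, none of which vanishes almost everywhere.

We then let $\kappa\to0$, keeping $\alpha_1,\alpha_2,\mu,\nu,\pi,\sigma_H,\sigma_M$ fixed. Thus the bands are numerous, but few compared with the side length. The rank is of order $JK_M$, which is the scale of the guarantee in [1].

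### A. Earlier Approaches

Noiseless recoverability has been established for Tucker models [2], block-term models [3], [4] and unregistered images [5]. For the noisy coupled CPD, Cramér–Rao bounds were derived in [6]. They are local bounds for unbiased estimators and do not determine the MMSE at a fixed noise level. Blind methods such as [7] estimate the degradation from the overlap of the two images. One step of our estimator does the same.

Exact MMSE formulas are known for tensors of fixed rank [8], [9] and for matrices of slowly growing rank [10]. Equations of the type we obtain were derived by the replica method for extensive-rank matrix factorization in [11]. For a single matrix, that prediction was later found not to be exact [12]. Our proof relies on having a growing number of matrices, the bands, that share their factors.

### B. Challenges

Fixed-rank proofs show that the overlap between two posterior samples concentrates. Here the overlap is an $F\times F$ matrix, with more entries than there are observations.

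We work instead with the predictive covariance of an unseen band, and prove that it is a deterministic diagonal matrix plus a matrix of rank at most $F$, up to a negligible error. The main tool is a coupling that makes the posterior mean independent of any random variable of entropy $o(N)$.

Several other ingredients are borrowed. Weak side information is a standard device [13]. The Hamilton–Jacobi method follows [9]. Identity (12) is a matrix analogue of an identity for random linear estimation [14]. The aggregation step in Appendix E is a PAC-Bayesian argument [15].

## III. Preliminaries

We write $[\![A,B,C]\!]=\sum_f a_f\circ b_f\circ c_f$ and use $\odot$ for the Khatri–Rao product. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. Mutual information and entropy are $\mathsf I$ and $\mathsf H$.

Given $(A,B)$, the vectorized bands $x_k\in\mathbb R^d$ of $X$ are independent with law $\mathcal N(0,W)$, where

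$$W=F^{-1}(B\odot A)(B\odot A)^T .$$

Since $F/d\to\alpha_1\kappa$, sorting the terms by their repeated indices gives, for fixed $\kappa$,

$$\mathbb E\operatorname{tr}W^2=O(d+d^2/F)=O(d),\qquad \mathbb E\operatorname{tr}W^3=O(d+d^2/F+d^3/F^2)=O(d). \tag{3}$$

We use the standard tail bounds for Gaussian matrices and quadratic forms [16], and the following facts.

**Fact 1** [17], [18]. *Let $y_e=\sqrt{\gamma_e}\,\xi_e+g_e$, where $g$ is standard Gaussian and independent of $(\xi,U)$, and all moments are finite. Then $\mathsf I(\xi;y)$ is concave in $\gamma$, and*

$$\partial_{\gamma_e}\mathsf I(\xi;y)=\tfrac12\mathbb E\operatorname{Var}(\xi_e|y),\qquad \partial_{\gamma_e}\mathbb E\operatorname{tr}\operatorname{Cov}(U|y)=-\mathbb E\|\operatorname{Cov}(U,\xi_e|y)\|^2 .$$

*The Jacobian of $y\mapsto\mathbb E[\xi|y]$ is $\operatorname{Cov}(\xi|y)\operatorname{diag}(\sqrt\gamma)$.*

**Fact 2** [19]. *A law at Kullback–Leibler divergence $\Delta$ from the standard Gaussian can be coupled to it with mean squared distance at most $2\Delta$.*

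**Fact 3** [20]. *Let finite concave functions $\Phi_j$ converge to $\Phi$ on an open convex set, and let $z_j\to z$ in that set. Then supergradients of $\Phi_j$ at $z_j$ approach the superdifferential of $\Phi$ at $z$.*

## IV. Degradation as Entrywise Weighting

The law of $X$ is invariant under orthogonal transformations of each mode. We may therefore work in eigenbases of $P_1^TP_1$, $P_2^TP_2$ and $P_M^TP_M$, with increasing eigenvalues $\mu_i,\nu_j,\pi_k$. In these bases the two images are equivalent to

$$Y_{ijk}=\sqrt{w_{ijk}}\,X_{ijk}+g_{ijk},\qquad w_{ijk}=\mu_i\nu_j/\sigma_H^2+\pi_k/\sigma_M^2, \tag{4}$$

with standard Gaussian noise. Entries with $w_{ijk}=0$ are seen by neither sensor. The limiting *profile* is

$$w(u,v,z)=\mu(u)\nu(v)/\sigma_H^2+\pi(z)/\sigma_M^2,\qquad (u,v,z)\in[0,1]^3 .$$

For functions $q,r:[0,1]\to[0,1)$, put $\tau(u,v)=1-q(u)r(v)$. Consider the system

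$$\alpha_1\Big(\frac{q(u)}{1-q(u)}-s_1(u)\Big)=\iint\frac{w\,r(v)}{1+w\tau}\,dv\,dz,\qquad \alpha_2\Big(\frac{r(v)}{1-r(v)}-s_2(v)\Big)=\iint\frac{w\,q(u)}{1+w\tau}\,du\,dz. \tag{5}$$

The bounded functions $s=(s_1,s_2)\ge0$ are used only in the proofs. The right-hand sides increase with $q$ and $r$, so iteration from $q=r=1$ decreases to the largest solution.

Let $(q^\star,r^\star)$ be the largest solution for $s=0$, put $\tau^\star=1-q^\star r^\star$, and define

$$\mathcal E(w)=\iiint\frac{\tau^\star}{1+w\tau^\star}\,du\,dv\,dz. \tag{6}$$

Informally, $\tau^\star$ is the variance of an entry that the other entries cannot explain, and (6) adds the effect of observing the entry itself.

## V. The Minimum Reconstruction Error

### A. When $P_H$ and $P_M$ are known

**Theorem 1.** *Assume the model of Section II. For every $\delta>0$ there is $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, every sequence of estimators satisfies*

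$$\liminf_{n\to\infty}N^{-1}\mathbb E\|\hat X-X\|_F^2\ \ge\ \mathcal E(w)-\delta .$$

*The estimators may depend on all the degradation operators.*

### B. When $P_H$ is unknown

Call an estimator *spatially blind* if it uses only $Y_H$, $Y_M$, $P_M$, $F$, the noise levels, a bound on $\|P_1\|$ and $\|P_2\|$, and three scalar tuning constants that do not depend on $n$.

**Theorem 2.** *Assume the model of Section II. For every $\delta>0$ there is $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, some sequence of spatially blind estimators satisfies*

$$\limsup_{n\to\infty}N^{-1}\mathbb E\|\hat X-X\|_F^2\ \le\ \mathcal E(w)+\delta .$$

Hence $\mathcal E(w)$ is the limiting MMSE, and in this limit it costs nothing not to know the spatial degradation. Neither theorem requires either image to have a unique CPD.

### C. Error Analysis

Appendices A–C solve the problem when weak side information on $A$ and $B$ is available. Appendix D deduces Theorem 1. Appendix E removes both the side information and the knowledge of $P_H$. We first record the properties of (5).

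A profile is *admissible* if it is nonnegative, bounded, nondecreasing in $u$ and $v$, and satisfies $\int w(0,0,z)\,dz>0$. A *step* function is constant on the cells of a uniform partition. Define

$$\Psi(q,r)=\frac12\iiint\log(1+w\tau)+\frac{\alpha_1}2\int\psi(q,s_1)+\frac{\alpha_2}2\int\psi(r,s_2),$$

where $\psi(q,s)=(1+s)(1-q)-1-\log(1-q)$. The stationarity equations of $\Psi$ are (5).

**Lemma 1.** *Let $w$ be admissible.*

*(a) System (5) has at most one nonzero solution.*

*(b) Let $w$ and $s$ be step functions, with $s=0$ or $s>0$. Then the largest solution is the unique minimizer of $\Psi$ among step functions on the same partition.*

*(c) Let $s=0$, and let uniformly bounded admissible step profiles $w_j$ converge to $w$ almost everywhere. Then $\mathcal E(w_j)\to\mathcal E(w)$, and $(q^\star,r^\star)$ minimizes $\Psi$.*

*Proof:* (a) By admissibility, a nonzero solution is bounded away from $0$ and $1$. Put $x=1/q-1$ and $y=1/r-1$. The first equation becomes

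$$\alpha_1=\alpha_1s_1x+\iint\varphi(x,y,w)\,dv\,dz,\qquad \varphi(x,y,w)=\Big[\frac{1+y}{wx}+\frac yx+\frac1{1+x}\Big]^{-1}, \tag{7}$$

with $\varphi=0$ when $w=0$. The second is symmetric. The function $\varphi$ increases in $x$ and decreases in $y$. For $w>0$, $\varphi(\lambda x,\lambda y,w)$ increases strictly in $\lambda$.

Suppose that $(x,y)$ and $(x',y')$ are distinct solutions. After exchanging the solutions or the modes if necessary, we have $\lambda:=\operatorname{ess\,sup}x/x'>1$ and $y\le\lambda y'$. At $(\lambda x',\lambda y')$, the right side of (7) exceeds $\alpha_1$ by a uniform positive amount. Evaluating (7) for $(x,y)$ at points where $x/x'$ is close to $\lambda$ gives a contradiction.

(b) A minimizer exists and satisfies (5). This includes coordinates equal to zero, where the partial derivative of $\Psi$ is nonpositive and so must vanish. For $s>0$, part (a) finishes the proof.

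For $s=0$, suppose that a nonzero solution $(x,y)$ exists. Along the path $(\lambda x,\lambda y)$ with $\lambda>1$, the derivatives of $\Psi$ in $q$ and $r$ are negative by (7), while $q$ and $r$ decrease to zero. Hence this solution has $\Psi<\Psi(0,0)$. The last argument applies to every admissible profile.

(c) The largest solutions $(q_j,r_j)$ are nondecreasing functions bounded away from $1$. They minimize the corresponding potentials over all functions, because pointwise minimization in $q$ and then in $r$ produces step functions. By Helly's theorem, every subsequence has a further subsequence that converges almost everywhere. The limit solves (5) and minimizes $\Psi$ for $w$. By (a) and the strict inequality in (b), it equals $(q^\star,r^\star)$. Bounded convergence gives $\mathcal E(w_j)\to\mathcal E(w)$. ∎

## VI. Consequences

An image with independent standard Gaussian entries has limiting MMSE $\mathcal E_0=\iiint(1+w)^{-1}$. Let $\mathcal K$ be the integral operator on $L^2[0,1]$ with kernel $\int w/(1+w)\,dz$.

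**Corollary 1.** *We have $\mathcal E(w)<\mathcal E_0$ if $\sqrt{\alpha_1\alpha_2}<\|\mathcal K\|$, and $\mathcal E(w)=\mathcal E_0$ otherwise.*

In our limit, tensor structure therefore helps exactly when $F$ is below $\|\mathcal K\|K\sqrt{IJ}$.

*Proof:* We must decide when (5) with $s=0$ has a nonzero solution. If it does, letting $\lambda\to\infty$ in $\varphi(\lambda x,\lambda y,w)$ gives $\alpha_1/x<\mathcal K(1/y)$ and $\alpha_2/y<\mathcal K^T(1/x)$. Thus $\alpha_1\alpha_2<\|\mathcal K\|^2$.

Conversely, the expansion of $\Psi-\Psi(0,0)$ begins with

$$\tfrac14(\alpha_1\|q\|^2+\alpha_2\|r\|^2)-\tfrac12\langle q,\mathcal Kr\rangle .$$

If $\alpha_1\alpha_2<\|\mathcal K\|^2$, this is negative at suitable multiples of the leading singular functions, which can be taken bounded and nonnegative. By Lemma 1(c), $(q^\star,r^\star)\ne0$. ∎

**Corollary 2.** *Let $I=J$ and $I_H=J_H$, and let $P_1,P_2,P_M$ have orthonormal rows. Suppose that $I_H/I\to\beta\in(0,1)$, $K_M/K\to\vartheta\in(0,1)$ and $F/(IK_M)\to\rho$, with $\rho\vartheta<\beta/2$. As $\sigma_H,\sigma_M\to0$,*

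$$\mathcal E(w)\to\begin{cases}0,&\rho\le(1+\beta)/2,\\[2pt](1-\vartheta)\big[1-(\beta+(1-\beta)q)^2\big],&\rho>(1+\beta)/2,\end{cases}$$

*where $q\in(0,1)$ solves $\beta/q+(1-\beta)/(1+q)=\rho$.*

*Proof:* By symmetry $q^\star=r^\star$. This function takes a value $q_1$ on the directions seen by the HSI and a value $q_2$ on the others. Both increase as the noise decreases, and both are eventually positive by Corollary 1.

Equation (7) gives $\rho\vartheta\ge\beta\varphi(x_1,x_1,\sigma_H^{-2})$. If $q_1$ stayed away from $1$, the right side would eventually exceed $\beta/2$. Hence $q_1\to1$. The other equation is

$$\rho=\beta\varphi(x_2,x_1,\sigma_M^{-2})+(1-\beta)\varphi(x_2,x_2,\sigma_M^{-2}).$$

Its right side is at most $\beta/q_2+(1-\beta)/(1+q_2)$, with equality in the limit unless $q_2\to1$. This expression decreases to $(1+\beta)/2$ as $q_2$ increases to $1$, which determines the limit of $q_2$. Only the unobserved entries contribute to the limit of (6). ∎

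For comparison, Theorem 3 of [1] requires $\rho\le1/4$. In the setting of Corollary 2, the error vanishes with the noise up to $\rho=(1+\beta)/2$, even for unknown $P_H$, and grows continuously beyond that point.

## VII. Conclusion

For Gaussian factors, in the double limit of Section II, the smallest HSR error is (6), whether or not the separable spatial degradation is known. We make no claim that the alternating algorithms of [1], or any polynomial-time method, attain this error. The exact limit at fixed $\kappa>0$ also remains open.

## Appendix A: A Perturbed Experiment

In Appendices A–C, $w$ is an admissible step profile with $p$ cells per axis. The indices of each mode are split into $p$ consecutive classes whose sizes differ by at most one. The letters $u,v,z$ label the classes, and $\int$ denotes the average over them. Row class $u$ has size $I_u$, and $\langle\cdot,\cdot\rangle_u$ is the inner product restricted to it. Column classes are treated likewise.

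For $t>0$ and $s\in(0,\infty)^{2p}$, the data $\mathcal D$ consist of (4) with weights $tw$, together with side information $S$. The entries of $S$ are $\sqrt{s_1(u)}A_{if}$ and $\sqrt{s_2(v)}B_{jf}$ plus independent standard Gaussian noise. Put $\theta=(A,B)$. A bar denotes expectation given $\mathcal D$.

Let $\mathcal I_n(t,s)=N^{-1}\mathsf I(A,B,C;\mathcal D)$. By Fact 1, $\mathcal I_n$ is concave, and

$$\partial_t\mathcal I_n=\frac1{2N}\sum_{ijk}w_{ijk}\,\mathbb E\operatorname{Var}(X_{ijk}|\mathcal D),\qquad \partial_{s_1(u)}\mathcal I_n=\frac{\alpha_1+o(1)}{2p}\,\mathbb E\operatorname{Var}(A_{if}|\mathcal D) \tag{8}$$

for $i$ in class $u$, and similarly for $s_2$. These derivatives are bounded and are nonincreasing in every variable.

Fix $\kappa$ and pass to a subsequence along which $\mathcal I_n$ converges locally uniformly to a function $\mathcal I_\kappa$. Call $(t,s)$ *regular* if $\mathcal I_\kappa$ is differentiable there. At a regular point, Fact 3 allows us to define

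$$q(u)=1-\lim\mathbb E\operatorname{Var}(A_{if}|\mathcal D),\qquad r(v)=1-\lim\mathbb E\operatorname{Var}(B_{jf}|\mathcal D),\qquad \tau=1-qr .$$

In Appendices A and B we fix a regular point. Constants may depend on $\kappa$. Note that $F\asymp d\asymp n^2$ and $N\asymp nF$.

By Fact 3, moving $(t,s)$ by $O(\delta)$ changes $e:=\mathbb E\|\theta-\bar\theta\|^2$ by at most $(\omega(\delta)+o(1))N$, where $\omega(\delta)\to0$ as $\delta\to0$.

Deleting band $k$ changes $\mathcal I_n$ by $O(1/K)$. All results of Appendices A and B therefore hold, with the same $q$ and $r$, for the reduced data $\mathcal D_{-k}$.

The experiment is invariant under separate rotations of each row class and each column class. It is also invariant under permutations of the components, and under the sign changes $(a_f,c_f)\mapsto(-a_f,-c_f)$ and $(b_f,c_f)\mapsto(-b_f,-c_f)$.

Let $\tilde\theta$ be a conditionally independent copy of $\theta$ given $\mathcal D$. Below, $(\theta^1,\theta^2)$ stands for any one of the three pairs

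$$(\tilde\theta,\theta),\qquad(\bar\theta,\theta),\qquad(\bar\theta,\bar\theta), \tag{9}$$

and $a^1_f,b^1_f,a^2_f,b^2_f$ are the corresponding columns.

**Lemma 2.** *(a) If $\mathsf I(\theta;V|\mathcal D)=o(N)$, then $\mathbb E\|\mathbb E[\theta|\mathcal D,V]-\bar\theta\|^2=o(N)$.*

*(b) Let $V$ be any discrete random variable with $\mathsf H(V)=o(N)$. There is a copy $(\theta',\mathcal D')$ of the experiment, independent of $V$, such that*

$$\mathbb E\|\theta-\theta'\|^2+\mathbb E\|\bar\theta-\bar\theta'\|^2=o(N).$$

*(c) Let $\Omega$ be a discrete random $F\times F$ matrix with bounded spectral norm and entropy $o(N)$. It may depend on $(\theta,\tilde\theta,\mathcal D)$. Then*

$$\mathbb E\sum_{f,g}\Omega_{fg}\langle a^1_f,a^2_g\rangle_u=I_u\,q(u)\,\mathbb E\operatorname{tr}\Omega+o(N),$$

*and similarly for $B$.*

*Proof:* (a) Let $S'$ be $\sqrt\delta\,\theta$ plus fresh standard Gaussian noise. Fact 1 and the chain rule give

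$$\tfrac\delta2\,\mathbb E\operatorname{tr}\operatorname{Cov}(\theta|\mathcal D,V)\ge\mathsf I(\theta;S'|\mathcal D,V)\ge\mathsf I(\theta;S'|\mathcal D)-o(N)\ge\tfrac\delta2\,\mathbb E\operatorname{tr}\operatorname{Cov}(\theta|\mathcal D,S')-o(N).$$

The last expected trace is at least $e-(\omega(\delta)+o(1))N$. Since $\delta$ is arbitrary, revealing $V$ lowers the error by $o(N)$. By orthogonality, this is the claim.

(b) Replace $A$, $B$, $C$ and the noise one block at a time. Let $G_1$ be the current block and $G_2$ the current values of the others. The conditional law of $G_1$ given $(V,G_2)$ has mean divergence $\mathsf I(G_1;V|G_2)\le\mathsf H(V)$ from the standard Gaussian. Fact 2 gives a standard Gaussian $G_1'$, independent of $(V,G_2)$, with $\mathbb E\|G_1-G_1'\|^2\le2\mathsf H(V)$. Every intermediate collection is standard Gaussian, and the final one is independent of $V$.

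Replacing $A$ changes an unfolding of $X$ by $(A-A')\Xi$, where $\Xi=F^{-1/2}(C\odot B)^T$. Each of $A$ and $A'$ is independent of $\Xi$. Splitting the spectrum of $\Xi\Xi^T$ at a level $\lambda$ gives

$$\mathbb E\|(A-A')\Xi\|_F^2\le2\lambda\mathsf H(V)+4I\lambda^{-1}\mathbb E\|\Xi\Xi^T\|_F^2 .$$

As in (3), the last expectation is $O(n^2)$. Letting $\lambda$ grow slowly makes the bound $o(N)$. The same argument applies to $B$ and $C$. Viewing the data as vectors, we obtain $\mathbb E\|\mathcal D-\mathcal D'\|^2=o(N)$.

Let $U$ be $\mathcal D'$ plus fresh Gaussian noise of variance $\delta$, and put $\hat\theta=\mathbb E[\theta'|U]$. The pair $(\theta',U)$ is the experiment with parameters $(t,s)/(1+\delta)$. Together with $\mathbb E\|\theta-\theta'\|^2=o(N)$, this gives

$$\mathbb E\|\hat\theta-\bar\theta'\|^2\le(\omega(\delta)+o(1))N,\qquad \mathbb E\|\hat\theta-\theta\|^2\le e+(\omega(\delta)+o(1))N .$$

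Also $\mathsf I(\theta;U|\mathcal D)\le\mathbb E\|\mathcal D-\mathcal D'\|^2/(2\delta)=o(N)$. By (a), $\mathbb E[\theta|\mathcal D,U]$ has error $e-o(N)$ and is within mean squared distance $o(N)$ of $\bar\theta$. Since $\hat\theta$ is a function of $U$, orthogonality gives $\mathbb E\|\hat\theta-\bar\theta\|^2\le(\omega(\delta)+o(1))N$. Apply the triangle inequality and let $\delta\to0$.

(c) The sum is bilinear in $(\theta^1,\theta^2)$ with bounded norm. We have $\mathsf I(\theta;\tilde\theta,\Omega|\mathcal D)\le\mathsf H(\Omega)$, so (a) allows us to replace $\theta$ by $\bar\theta$ at a cost $o(N)$. The same holds for $\tilde\theta$. By (b), we may then replace $\bar\theta$ by a copy independent of $\Omega$. Finally, $\mathbb E\langle\bar a_f,\bar a_g\rangle_u$ is zero for $f\ne g$ by sign symmetry, and is $I_u(q(u)+o(1))$ for $f=g$. ∎

## Appendix B: The Predictive Covariance of a Band

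**Lemma 3.** *For each pair in (9), put $\xi_u=\langle a^1_1,a^2_2\rangle_u/\sqrt{I_u}$ and $\eta_v=\langle b^1_1,b^2_2\rangle_v/\sqrt{J_v}$.*

*(a) $\langle a^1_1,a^2_1\rangle_u/I_u\to q(u)$ and $\langle b^1_1,b^2_1\rangle_v/J_v\to r(v)$ in $L^m$ for every finite $m$.*

*(b) The variables $\xi_u^4$ and $\eta_v^4$ are uniformly integrable.*

*(c) The $\xi_u$ and $\eta_v$ converge jointly in law to independent centered Gaussians. For the three pairs in (9), the limiting variance of $\xi_u$ is $1$, $q(u)$ and $q(u)^2$, respectively. The same holds for $\eta_v$ with $r(v)$.*

*Proof:* For a matrix $Z$ with $F$ columns, let

$$\Gamma(Z)=\max_{1\le j\le F}\ \max_{|T|=j}\frac{\|Z_T\|^2}{n+j\log(eF/j)},$$

where $Z_T$ is the submatrix of the columns in $T$. If $Z$ is Gaussian with $O(n)$ rows, the norm tail bound and a union bound show that all moments of $\Gamma(Z)$ are bounded. Since $\Gamma$ is convex, the same holds for posterior means.

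Let $\Gamma$ be the largest of the values for the four factor matrices of the pair. Every column has squared norm $O(\Gamma n)$. For fixed $f$, the $j$th largest of the numbers $\langle a^1_f,a^2_g\rangle_u^2/I_u$ is therefore at most

$$c\,\Gamma^2\big(n/j+\log(eF/j)\big) \tag{10}$$

for a constant $c$. The same is true for fixed $g$.

(a) Apply Lemma 2(c) to the diagonal matrix of the signs of $\langle a^1_f,a^2_f\rangle_u-I_uq(u)$. Its entropy is $O(F)$. By exchangeability this gives convergence in $L^1$, and the moment bounds extend it to $L^m$.

(b) Fix $\delta$ and $\Gamma_0$. Call a pair $f\ne g$ *heavy* if $\Gamma\le\Gamma_0$ and $|\langle a^1_f,a^2_g\rangle_u|>\delta n$. Let $\Omega$ contain the signs of the heavy inner products and zeros elsewhere.

By (10), each row and column of $\Omega$ has boundedly many nonzero entries. Thus $\Omega$ has bounded norm, zero trace and entropy $O(F\log F)$. Lemma 2(c) shows that the expected number of heavy pairs is $o(F)$. Consequently

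$$n^{-1}\max_{g\ne1}|\langle a^1_1,a^2_g\rangle_u|\to0$$

in probability, and hence in every $L^m$.

Write $\mathbb E[\xi_u^4;|\xi_u|>R]$ as an average over $g\ne1$, and order the terms by size.

- The first $j_0$ terms contribute $o(1)$, by the last display and $F\asymp n^2$.
- By (10), the terms with $j_0<j\le\epsilon F$ contribute $O(1/j_0+\epsilon\log^2(e/\epsilon))$.
- The remaining terms are $O(\Gamma^4\log^2(e/\epsilon))$, so their contribution tends to zero as $R\to\infty$, uniformly in $n$.

Taking $j_0$ large and $\epsilon$ small proves (b).

(c) Let $V$ consist of the first $n$ columns of $A^1$ and $B^1$, with entries rounded to multiples of $1/n$. Then $\mathsf H(V)=O(n^2\log n)=o(N)$. Lemma 2(b) gives a copy $(A'',B'')$ of $\theta^2$ that is independent of $V$ and lies within mean squared distance $o(nF)$ of $\theta^2$.

The first $n$ columns of $A^1$ form a matrix of norm $O_P(\sqrt n)$; for $\bar A$ this follows from Jensen's inequality. Hence

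$$\frac1{nF}\sum_{f\le n}\sum_g\frac{\langle a^1_f,a^2_g-a''_g\rangle_u^2}{I_u}\to0$$

in probability, and similarly for $B$. The rounding errors are also negligible.

By exchangeability, we may therefore compute the limit law from a rounded column $f\le n$ and a column $g$ of $(A'',B'')$, both chosen at random. Given $V$, the class blocks of $a''_g$ and $b''_g$ have independent uniform directions, by rotation invariance. The normalized squared lengths of the blocks tend to $1$ for $\theta$ and $\tilde\theta$. For $\bar\theta$ they tend to $q(u)$ and $r(v)$, by (a). This gives the stated Gaussian limit. ∎

Let $D$ be the $d\times d$ diagonal matrix with entry $\tau(u,v)$ on the pixels of block $(u,v)$. Put $M=\bar B\odot\bar A$ and $T=MM^T/F$.

**Proposition 1.** *At a regular point, $\mathbb E\|\bar W-D-T\|_F^2=o(d)$. Moreover, $\mathbb E\|\bar W-\bar W_{-k}\|_F^2=o(d)$, where $\bar W_{-k}=\mathbb E[W|\mathcal D_{-k}]$.*

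*Proof:* For the three pairs in (9), the quantity

$$\frac1{dF^2}\sum_{f,g}\mathbb E\langle a^1_f,a^2_g\rangle^2\langle b^1_f,b^2_g\rangle^2$$

equals $\mathbb E\|\bar W\|_F^2/d$, $\mathbb E\langle\bar W,T\rangle/d$ and $\mathbb E\|T\|_F^2/d$, respectively. Separate the terms with $f=g$ and apply Lemma 3. With $\chi=(\int qr)^2/(\alpha_1\kappa)$, the three limits are

$$\chi+1,\qquad \chi+\int qr,\qquad \chi+\int q^2r^2 .$$

Therefore $\mathbb E\|\bar W-T\|_F^2/d\to\int\tau^2$. Since $\mathbb E\bar W=\mathrm{Id}$, Lemma 3(a) also gives $\mathbb E\langle\bar W-T,D\rangle/d\to\int\tau^2$. Expanding the square proves the first claim.

The limit $\chi+1$ is the same for $\mathcal D_{-k}$. The second claim follows by orthogonality of conditional expectations. ∎

## Appendix C: Identifying the Limit

Put $h(t,q,r)=\frac12\int w\tau/(1+tw\tau)$.

**Proposition 2.** *At every regular point, $|\partial_t\mathcal I_\kappa-h(t,q,r)|\le p^2\alpha_1\kappa/t$. At almost every $(t,s)$,*

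$$\limsup_nN^{-1}\mathbb E\|X-\bar X\|_F^2\ge\int\frac\tau{1+tw\tau}-p^2\alpha_1\kappa. \tag{11}$$

*Proof:* Band $k$ is observed as $y=\Lambda^{1/2}x+g$, where $\Lambda=\Lambda_k$ is diagonal with entries $tw$. Let $\Sigma=\Sigma_k=\operatorname{Cov}(x|\mathcal D)$. By Fact 1,

$$\sum_k\mathbb E\|\Lambda_k^{1/2}\Sigma_k\|_F^2\le-t\,\partial_t\,\mathbb E\|X-\bar X\|_F^2 .$$

The error on the right lies in $[0,N]$. By Fatou's lemma, for almost every $(t,s)$ the left side is $O(N)$ along a further subsequence. Fix such a regular point and subsequence. Bands in the same class are exchangeable, so $\mathbb E\|\Lambda\Sigma\|_F^2=O(d)$ for every band.

Given $(\theta,\mathcal D_{-k})$, the band $x$ is $\mathcal N(0,W)$. By Fact 1, the Jacobian of $\bar x$ with respect to $x$ is $\Sigma\Lambda$. For every bounded $\mathcal D_{-k}$-measurable matrix $Q$, Gaussian integration by parts gives $\mathbb E\operatorname{tr}(Qx\bar x^T)=\mathbb E\operatorname{tr}(QW\Lambda\Sigma)$. Conditioning on $\mathcal D$ turns this into

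$$\mathbb E\operatorname{tr}Q(\bar W-\Sigma)=\mathbb E\operatorname{tr}(Q\bar W\Lambda\Sigma). \tag{12}$$

Form $M$ from $\mathcal D_{-k}$ and restrict each of its columns to each of the $p^2$ pixel blocks. Let $\Pi$ project onto the orthogonal complement of all these vectors. Then $\mathrm{Id}-\Pi$ has rank at most $p^2F$. Also, $\Pi$ commutes with every *block-scalar* matrix, meaning a diagonal matrix that is constant on each block. Proposition 1 gives $\mathbb E\|\Pi(\bar W-D)\|_F^2=o(d)$.

In (12), take $Q=Q_0(\mathrm{Id}+D\Lambda)^{-1}\Pi$ with $Q_0$ block-scalar. By the Cauchy–Schwarz inequality,

$$\mathbb E\operatorname{tr}(Q_0\Pi\Sigma)=\mathbb E\operatorname{tr}\big(Q_0\Pi D(\mathrm{Id}+D\Lambda)^{-1}\big)+o(d).$$

For $Q_0=\mathrm{Id}$, use $\operatorname{tr}\Sigma\ge\operatorname{tr}\Pi\Sigma$ and sum over the bands. This gives (11).

For $Q_0=\Lambda$, note that $\Lambda^{1/2}\Sigma\Lambda^{1/2}=\operatorname{Cov}(g|\mathcal D)$. Its expectation given $\mathcal D_{-k}$ is at most $\mathrm{Id}$, so

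$$0\le\mathbb E\operatorname{tr}\big(\Lambda(\mathrm{Id}-\Pi)\Sigma\big)\le p^2F .$$

With (8), this proves the first assertion almost everywhere. Fact 3 extends it to every regular point. ∎

Let $\mathbf 1$ be the all-ones direction in $(t,s)$. We shall use the following observation.

*On every line with direction $\mathbf 1$ in the open orthant, all but countably many points are regular.*

Indeed, the monotonicity after (8) shows that, for each variable, the open intervals between the two one-sided partial derivatives are disjoint at distinct points of the line. A concave function with all its partial derivatives at a point is differentiable there. The same reasoning applies to limits of the $\mathcal I_\kappa$.

**Proposition 3.** *Let $\kappa\to0$ along a sequence, and let the $\mathcal I_\kappa$ be any limits as above. At any regular points $(t_\kappa,s_\kappa)\to(1,0)$, we have $\tau\to\tau^\star$.*

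*Proof:* Let $\mathcal G(t,s)$ be the minimum of $\Psi$ for the profile $tw$. By Lemma 1(b) and the envelope theorem, $\mathcal G$ is continuously differentiable for $t,s>0$. At the minimizer $(q,r)$,

$$\partial_t\mathcal G=h(t,q,r),\qquad \partial_{s_1(u)}\mathcal G=\frac{\alpha_1}{2p}(1-q(u)),\qquad \partial_{s_2(v)}\mathcal G=\frac{\alpha_2}{2p}(1-r(v)).$$

Eliminating $q$ and $r$ gives an equation

$$\partial_t\mathcal G=\mathcal H(t,\nabla_s\mathcal G). \tag{13}$$

For $q,r\in[0,1]^p$, the function $\mathcal H$ is Lipschitz and nondecreasing in each gradient coordinate.

The $\mathcal I_\kappa$ are uniformly Lipschitz. Let $\mathcal I$ be a subsequential limit. By Proposition 2 and Fact 3, $\mathcal I$ satisfies (13) wherever it is differentiable. At $t=0$, both $\mathcal I$ and $\mathcal G$ equal

$$\tfrac{\alpha_1}2\int\log(1+s_1)+\tfrac{\alpha_2}2\int\log(1+s_2).$$

We prove that $\mathcal I=\mathcal G$. On $[0,t_0)\times(0,\infty)^{2p}$ their difference is bounded. Introduce the penalty

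$$\mathcal P=\frac{\epsilon}{t_0-t}+\eta\sum_{i=1}^{2p}\Big(s_i+\frac1{s_i}\Big),$$

where the sum runs over the coordinates of $s$.

*Lower bound.* Suppose that $\mathcal I-\mathcal G+\mathcal P$ attains its minimum at a point with $t>0$. The concave function $\mathcal I$ is touched there from below by a differentiable function, so it is differentiable there. At that point,

$$\partial_t\mathcal I\le\partial_t\mathcal G-\epsilon/t_0^2,\qquad \partial_{s_i}\mathcal I\ge\partial_{s_i}\mathcal G-\eta .$$

For small $\eta$ this contradicts (13). The minimum is therefore at $t=0$, where it is nonnegative. Letting $\eta\to0$ and then $\epsilon\to0$ gives $\mathcal I\ge\mathcal G$.

*Upper bound.* Let $\mathcal I^\delta(t,s)$ be the average of $\mathcal I((t,s)+\lambda\mathbf 1)$ over $0\le\lambda\le\delta$. By the observation above, it is differentiable, and its gradient is the averaged gradient.

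Along the segment, both $q(u)$ and $r(v)$ are nondecreasing. The average of their product is thus at least the product of their averages. The function $w\tau/(1+tw\tau)$ is concave and nondecreasing in $\tau$, and nonincreasing in $t$. Jensen's inequality therefore gives

$$\partial_t\mathcal I^\delta\le\mathcal H(t,\nabla_s\mathcal I^\delta).$$

At a maximum of $\mathcal I^\delta-\mathcal G-\mathcal P$ with $t>0$, we would have

$$\partial_t\mathcal I^\delta\ge\partial_t\mathcal G+\epsilon/t_0^2,\qquad \partial_{s_i}\mathcal I^\delta\le\partial_{s_i}\mathcal G+\eta .$$

This is impossible for small $\eta$. Hence $\mathcal I^\delta\le\mathcal G+O(\delta)$, and so $\mathcal I\le\mathcal G$.

We have shown that $\mathcal I_\kappa\to\mathcal G$ locally uniformly on the closed orthant. By uniqueness, the minimizer of $\Psi$ is continuous at $(1,0)$. Compare $(t_\kappa,s_\kappa)$ with $(1,0)+\delta\mathbf 1$, using monotonicity and Fact 3, and let $\delta\to0$. This gives $\limsup q\le q^\star$ and $\limsup r\le r^\star$, so $\liminf\tau\ge\tau^\star$.

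The concave functions $\mathcal I_\kappa(\cdot,s_\kappa)$ converge to $\mathcal G(\cdot,0)$, which has derivative $h(1,q^\star,r^\star)$ at $1$. Fact 3 and Proposition 2 then give $h(1,q,r)\to h(1,q^\star,r^\star)$. By admissibility, $h$ increases strictly with each $\tau(u,v)$. Hence $\tau\to\tau^\star$. ∎

## Appendix D: Proof of Theorem 1

Return to the profile $w$ of Section IV. The sorted eigenvalues are bounded, and their quantile functions converge at continuity points. There are therefore uniformly bounded step profiles $w_p^-$ and $w_p^+$, admissible for large $p$, with two properties:

- Both converge to $w$ almost everywhere as $p\to\infty$.
- For fixed $p$ and all large $n$, they bound the weights $w_{ijk}$ from below and above.

To construct them, evaluate each quantile function one cell beyond the relevant endpoint and add a margin of $1/p$. Use $0$ or the squared norm bound outside $(0,1)$, and truncate below at zero.

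By Lemma 1(c), choose $p$ with $\mathcal E(w_p^+)>\mathcal E(w)-\delta/2$. Suppose that the theorem fails along a sequence $\kappa\to0$. For each $\kappa$, take a subsequence of $n$ along which the minimum risk stays below $\mathcal E(w)-\delta$, and construct $\mathcal I_\kappa$ for $w_p^+$ within it.

Choose regular points $(t_\kappa,s_\kappa)\to(1,0)$, with $t_\kappa>1$, at which (11) holds. The perturbed experiment is at least as informative as (4). By (11) and Proposition 3, $\mathcal E(w)-\delta\ge\mathcal E(w_p^+)$, a contradiction. ∎

## Appendix E: Proof of Theorem 2

Rotate the spectral mode into the eigenbasis of $P_M^TP_M$, which is known. Reserve the top two of the $p$ band classes, one for calibration and one for validation. Each contains $m\sim K/p$ bands. For large $p$, their eigenvalues $\pi_k$ are bounded away from zero.

Set $w_p^-=0$ on the reserved classes. This preserves its convergence to $w$, so we may fix $p$ with

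$$\mathcal E(w_p^-)+2/p\le\mathcal E(w)+\delta/4 .$$

Since $\mu$ and $\nu$ do not vanish almost everywhere, we may also assume that $w_p^-$ is not identically zero on any other band class.

The reserved bands are estimated by zero, which adds $2/p$ to the limiting risk. Every other band $k$ is estimated separately by a linear filter $H$. Its normalized observation is

$$y_k=\mathcal Ox_k+g,\qquad \mathcal O=\begin{bmatrix}P_H/\sigma_H\\ \sqrt{\pi_k}\,\mathrm{Id}/\sigma_M\end{bmatrix}.$$

If $H$ is chosen without using band $k$, its mean squared error is $\mathbb E\,\ell(H)$, where

$$\ell(H)=\operatorname{tr}(RWR^T)+\|H\|_F^2,\qquad R=H\mathcal O-\mathrm{Id}.$$

Let $\mathcal T$ denote the observations of all unreserved bands other than $k$. Constants written $c_\kappa$ may depend on $\kappa$, but not on $n$, $s$, or the tuning constants $L\ge1$ and $\zeta>0$ introduced below.

### 1) A good filter exists when side information is available

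Take a regular point for $w_p^-$ with $t<1$ and with all coordinates of $s$ equal to one number, also written $s$. An oracle that knows the operators can degrade $(\mathcal T,S)$ to $\mathcal D_{-k}$. It can also apply a contraction to $y_k$ to obtain $\Lambda^{1/2}x_k$ plus noise of covariance at most $\mathrm{Id}$, where $\Lambda$ has entries $tw_p^-$.

Form $D$, $M$ and $T$ from $\mathcal D_{-k}$. Let $\Sigma_L$ be $D+T$ with its eigenvalues capped at $L$. The oracle uses the Wiener filter

$$\Sigma_L\Lambda^{1/2}(\mathrm{Id}+\Lambda^{1/2}\Sigma_L\Lambda^{1/2})^{-1},$$

whose norm is at most $\sqrt L$. By Proposition 1, Jensen's inequality and (3),

$$\mathbb E\|\bar W_{-k}-\Sigma_L\|_*\le2\,\mathbb E\|\bar W_{-k}-D-T\|_*+\mathbb E\operatorname{tr}(W-L\,\mathrm{Id})_+\le o(d)+c_\kappa d/L^2 .$$

We have $\|R\|^2=O(L)$ and $\Sigma_L\preceq D+T$. The oracle's mean loss is therefore at most $c_\kappa d/L+o(d)$ plus the mean Gaussian MMSE for the prior covariance $D+T$.

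Put $\tilde\Lambda=\Lambda(\mathrm{Id}+\Lambda D)^{-1}$, $G=M^TM$ and $\tilde G=M^T\tilde\Lambda M$. Conditioning on the low-rank Gaussian component shows that this Gaussian MMSE is at most

$$\operatorname{tr}D(\mathrm{Id}+\Lambda D)^{-1}+\operatorname{tr}\big[(F\,\mathrm{Id}+\tilde G)^{-1}G\big]. \tag{14}$$

Let $\gamma_0=\int qr$, and let $\gamma$ be the block average of $qr$ weighted by the entries of $\tilde\Lambda$. The second term of (14) has mean at most $\mathbb E\operatorname{tr}G/F=\gamma_0d+o(d)$.

If $\gamma>0$, there is another bound. Put $E=G-(\gamma_0/\gamma)\tilde G$. By Lemma 3, the diagonal entries of $E$ have mean square $o(d^2)$, and its other entries have mean square at most $(c+o(1))d/\gamma^2$. The constant $c$ does not depend on $\kappa$, because the limiting variances in Lemma 3 are at most one. The second term of (14) thus has mean at most

$$\frac{\gamma_0}{\gamma}F+\frac{\mathbb E\|E\|_*}{F}\le\frac F\gamma+\frac{\mathbb E\|E\|_F}{\sqrt F}\le\frac{F+\sqrt{cFd}}{\gamma}+o(d).$$

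Now let $\kappa\to0$ and $(t,s)\to(1,0)$. By Proposition 3, either $\gamma_0\to0$ or $\gamma$ stays bounded away from zero, according as $q^\star r^\star$ is zero or positive. In both cases the oracle's mean loss, for a band in class $z$, is at most

$$d\Big[\iint\frac{\tau^\star}{1+w_p^-\tau^\star}\,du\,dv+\epsilon_\kappa+\frac{c_\kappa}L+o(1)\Big]. \tag{15}$$

Here $\epsilon_\kappa\to0$, and $\tau^\star$ corresponds to $w_p^-$.

### 2) A family of filters that requires no oracle

Consider a grid of mesh $n^{-10}$ for the entries of candidate operators $P_1',P_2'$ of bounded norm, and for a candidate level $s'\in(0,1]$. It has $\exp O(n^2\log n)$ points.

A *hypothesis* consists of a grid point and a value of $S$. To each hypothesis attach the filter of norm at most $\sqrt L$ that minimizes the posterior expected loss given $(\mathcal T,S)$, computed in the model of that grid point. This filter is unique by strict convexity. The whole family is determined by $\mathcal T$.

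For the grid point nearest the truth, the law of $(\theta,\mathcal T,S)$ is at divergence $O(Nn^{-10})=o(1)$ from the true law. The two loss functions differ by $o(d)$ in mean, uniformly in the filter, and the losses divided by $d$ have bounded second moments. Mean losses in the two models therefore differ by $o(d)$. Hence the filter attached to this grid point and the true $S$ also satisfies (15).

### 3) Calibration

For each reserved band $j$, the MSI provides $\tilde x_j=x_j+\sigma_jg_j$, where $\sigma_j$ is known and bounded. Let $y^H_j$ be the corresponding HSI band. Let $\hat P$ maximize

$$\frac2m\sum_j\langle y_j^H,P'\tilde x_j\rangle-\|P'\|_F^2$$

over the products $P'=P_2'\otimes P_1'$ whose factors satisfy the norm bound. The sum runs over the calibration bands.

We claim that $m^{-1}\sum_j\langle y^H_j,P'\tilde x_j\rangle=\langle P_H,P'\rangle+o_P(d)$, uniformly in $P'$.

Fix $P'$. Given $\theta$, the left side is a Gaussian quadratic form with mean $\operatorname{tr}(P_H^TP'W)$. By (3), we may restrict to an event of probability arbitrarily close to one on which $\|W\|_F^2=O(d)$ and $\|W\|=O(n^{2/3})$. There the Hanson–Wright inequality bounds the probability of a deviation $\epsilon d$ by $\exp(-c\,n^{7/3})$.

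Next,

$$\operatorname{tr}(P_H^TP'W)=\frac1F\sum_f(a_f^TP_1^TP_1'a_f)(b_f^TP_2^TP_2'b_f).$$

The terms are independent, and each is within $\epsilon d$ of $\langle P_H,P'\rangle$ except with probability $e^{-cn}$. More than $\epsilon F$ exceptions occur with probability at most $2^Fe^{-c\epsilon nF}$. With probability tending to one, all the terms are $O(d)$, simultaneously for all $P'$.

Both probability bounds survive a union bound over spectral-norm $\epsilon$-nets for $P_1'$ and $P_2'$, which have $\exp O(n^2)$ points. Passing to the nets costs $O(\epsilon)\,m^{-1}\sum_j\|y_j^H\|\|\tilde x_j\|=O_P(\epsilon d)$. This proves the claim.

The objective is thus $\|P_H\|_F^2-\|P'-P_H\|_F^2+o_P(d)$, uniformly in $P'$. Since the operators are bounded, $\mathbb E\|\hat P-P_H\|_F^2=o(d)$.

Let $\hat R$ and $\ell'$ be $R$ and $\ell$ with $\hat P$ in place of $P_H$. By (3) and the Cauchy–Schwarz inequality,

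$$\mathbb E\sup_{\|H\|\le\sqrt L}|\ell'(H)-\ell(H)|=o(d). \tag{16}$$

### 4) Validation

Using the validation bands, define

$$\hat\ell(H)=\frac1m\sum_j\big(\|\hat R\tilde x_j\|^2-\sigma_j^2\|\hat R\|_F^2\big)+\|H\|_F^2 .$$

Given $(\theta,\mathcal T,\hat P)$, this is an unbiased estimate of $\ell'(H)$.

For $Q\succeq0$, $\zeta>0$ and standard Gaussian $g$, we have $\mathbb E\exp\{\zeta(\operatorname{tr}Q-g^TQg)\}\le\exp(\zeta^2\|Q\|_F^2)$. Consequently,

$$\mathbb E\big[e^{\zeta m(\ell'(H)-\hat\ell(H))}\,\big|\,\theta,\mathcal T,\hat P\big]\le\exp\big(c\,m\zeta^2L^2(d+\|W\|_F^2)\big). \tag{17}$$

Let $\varrho_0$ be the law on hypotheses that is uniform on the grid and standard Gaussian in $S$. The estimator draws its filter from

$$\hat\varrho\ \propto\ e^{-\zeta m\hat\ell}\,\varrho_0 .$$

It is spatially blind, with tuning constants $p$, $L$ and $\zeta$. In particular, it observes no side information.

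For the analysis, let $\varrho$ select the nearest grid point and draw $S$ from its true law given $\theta$. Then

$$\mathbb E\,\mathrm{KL}(\varrho\|\varrho_0)=O(n^2\log n)+s(I+J)F/2 .$$

The Donsker–Varadhan inequality, Jensen's inequality, (17) and (3) give

$$\mathbb E\int\ell'\,d\hat\varrho\le\mathbb E\Big[\int\hat\ell\,d\hat\varrho+\frac{\mathrm{KL}(\hat\varrho\|\varrho_0)}{\zeta m}\Big]+c_\kappa\zeta L^2d .$$

The measure $\hat\varrho$ minimizes the bracket, so we may replace it there by $\varrho$. Given $\theta$, the measure $\varrho$ does not depend on the validation bands. Using (16) and $(I+J)F/m\sim p(\alpha_1+\alpha_2)d$, we obtain

$$\mathbb E\int\ell\,d\hat\varrho\le\mathbb E\int\ell\,d\varrho+d\Big[c_\kappa\zeta L^2+\frac{p(\alpha_1+\alpha_2)s}{2\zeta}+o(1)\Big]. \tag{18}$$

By Step 2, the first term on the right is bounded by (15). All these estimates are uniform in $k$.

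### 5) Choice of constants

For each $\kappa$, choose $L$ so that $c_\kappa/L\le\delta/8$ in (15). Then choose $\zeta$ so that $c_\kappa\zeta L^2\le\delta/8$ in (18).

Suppose that the resulting estimators violate the theorem along a sequence $\kappa\to0$. For each $\kappa$, construct $\mathcal I_\kappa$ for $w_p^-$ within a violating subsequence of $n$. By the observation in Appendix C, there is a regular point $(1-\kappa,0)+s\mathbf 1$ with $0<s<\kappa$ so small that the term containing $s$ in (18) is at most $\delta/8$.

Sum (15) and (18) over the unreserved bands, and add the reserved ones. The limiting risk is at most

$$\mathcal E(w_p^-)+2/p+3\delta/8+\epsilon_\kappa\le\mathcal E(w)+5\delta/8+\epsilon_\kappa .$$

For small $\kappa$ this is less than $\mathcal E(w)+\delta$, a contradiction. ∎
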